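\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\BB{\mathbb B}
\def\ZZ{\mathbb Z}
\def\YY{\mathbb Y}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\cH{\mathcal{H}}
\def\cG{\mathcal{G}}
\def\cT{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of the Variable Elimination Theorem for Binary Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximizing a multilinear polynomial over some of its binary variables leaves a multilinear polynomial in the others. Boros recently found a closed form for this polynomial, an algorithm that computes it, and a bound on its coefficients.

We derive all three from the inclusion--exclusion formula for the coefficients of a multilinear polynomial. Pairing the terms of that formula shows which monomials can occur, grouping them gives the closed form, and counting them gives the bound, with a factor $2^n$ in place of $n^{n+1}$ for $n$ variables.
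\end{abstract}

\section{Introduction}

In binary polynomial optimization (BPO) we look for the largest value of a polynomial whose variables range over $\BB=\{0,1\}$. Let $V=[n]=\{1,\dots,n\}$. An instance consists of a nonempty hypergraph $\cH\subseteq 2^V$ and integers $c_H$, $H\in\cH$, and its objective function is
\[
f(\bx)~=~\sum_{H\in\cH}c_H\prod_{v\in H}x_v,\qquad \bx\in\BB^V.
\]
We identify a binary vector with the set $S$ of positions where it equals $1$. Thus $f(S)$ is the sum of $c_H$ over the hyperedges $H\subseteq S$.

Every integer valued function $g$ on the subsets of a finite set is given by exactly one multilinear polynomial \cite{HR,BH}. If $\hat g(W)$ denotes its coefficient at $\prod_{v\in W}x_v$, then
\begin{equation}\label{e-inv}
g(S)~=~\sum_{W\subseteq S}\hat g(W)
\qquad\text{and}\qquad
\hat g(W)~=~\sum_{S\subseteq W}(-1)^{|W\setminus S|}\,g(S).
\end{equation}
This is inclusion--exclusion: each identity implies the other by substitution, because $\sum_{A\subseteq S\subseteq B}(-1)^{|S|}=0$ for $A\subsetneq B$. We put $Z(g)=\sum_W|\hat g(W)|$.

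BPO is NP-hard, but several special cases can be solved by eliminating variables. The basic algorithm of Hammer, Rosenberg and Rudeanu (see \cite{HR}) removes them one at a time. Elimination takes polynomial time when $\cH$ has bounded tree-width \cite{CHJ} or is $\beta$-acyclic \cite{DD}. The removal of several vertices at once, by means of nest sets, was studied in \cite{Lanzinger,DK}. Boros \cite{Boros} recently described the outcome of an arbitrary elimination step, and used the description to treat a number of tractable classes in a uniform way.

\subsection{Our Contributions}

Let $V=X\cup Y$ be a partition into two nonempty sets. Eliminating $X$ replaces $f$ by its \emph{projection}
\[
f^Y(S)~=~\max_{A\subseteq X}f(A\cup S),\qquad S\subseteq Y.
\]
Let $K$ be the number of distinct unions formed from the sets $H\cap Y$, where $H\in\cH$ meets $X$. The main theorem of Boros \cite[Theorem 4]{Boros} gives a closed form for $f^Y$ with one new monomial for each such union. It also states that $f^Y$ is computable in $O(|\cH|K\max\{n,2^{|X|}|X|,K\})$ time, and that $Z(f^Y)=O(Z(f)Kn^{n+1})$. We prove all three statements as Theorem \ref{t-main}, using no earlier result other than \eqref{e-inv}.

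The only previous proof that we know is the one in \cite{Boros}. It works in the partially ordered set of so-called signatures, and constructs auxiliary integers $\delta$ by induction on the sizes of intervals in that order. The coefficients are bounded by following the growth of $\delta$ through the induction. The algorithm lists the signatures by a theorem of \cite{Berczi}, and then tabulates interval sizes and values of $\delta$ for pairs of signatures.

We work with all subsets of $Y$ instead, where \eqref{e-inv} already gives every coefficient explicitly. It only remains to see that the unwanted coefficients vanish, and they do because their terms cancel in pairs. This removes the induction and the growth estimate, and improves the bound to $Z(f^Y)\le 2^{|Y|}KZ(f)$. The algorithm is a single pass through a sorted list and never computes $\delta$.

The tools are classical. The cancellation (Lemma \ref{l-cancel}) is a special case of Rota's theorem on closure operators \cite{Rota}, which also identifies our formula for $\delta$ as the M\"obius function of the lattice of unions. The same phenomenon is familiar for the dividends of cooperative games with restricted coalitions, see e.g.\ \cite{DP,ABBJ}. Our way of listing unions is folklore; see \cite{MS} for stronger results. From \cite{Boros} we take the decomposition \eqref{e-split}, the correspondence between signatures and unions, and the exhaustive search over $X$.

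The proof is complete at the end of Section \ref{s-proof}. Afterwards we adapt a known fast transform \cite{BHKKNP} to make the running time linear in $K$, and consider repeated elimination. As in \cite{Boros}, an arithmetic operation counts as one step. Sets are stored as characteristic vectors and are read one bit at a time.

\section{Signatures and unions}

Fix $f$ and the partition $V=X\cup Y$, and let
\[
\cG=\{H\in\cH\mid H\cap X\neq\emptyset\},\qquad \cT=\{H\cap Y\mid H\in\cG\}.
\]
Let $\cT^u$ be the family of all unions of members of $\cT$, including the empty union, so that $K=|\cT^u|$. The \emph{signature} of $S\subseteq Y$ is the vector $\by(S)\in\BB^\cT$ in which $y_T(S)=1$ exactly when $T\subseteq S$. The set of all signatures is denoted by $\YY_\cT$.

Write $S^\circ$ for the union of the members of $\cT$ contained in $S$. Then $\by(S^\circ)=\by(S)$, and $S\in\cT^u$ if and only if $S^\circ=S$. In particular,
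\begin{equation}\label{e-order}
U\subseteq W\iff \by(U)\le\by(W)\qquad\text{for all } U,W\in\cT^u.
\end{equation}
Hence $U\mapsto\by(U)$ is an order isomorphism from $\cT^u$ onto $\YY_\cT$, and $K=|\YY_\cT|$. We index by unions the sums that \cite{Boros} indexes by signatures.\footnote{Section 2 of \cite{Boros} omits the empty set from $\cT$. This does not change $\cT^u$, and only deletes a constant coordinate from the signatures. A constant term of $f$ is counted once below, as part of $\gamma$.}

\subsection{Projecting multilinear polynomials}\label{s-proof}

\begin{lemma}\label{l-cancel}
Let $g:2^Y\to\ZZ$ be such that $g(S)$ depends only on $\by(S)$. Then $\hat g(W)=0$ for every $W\notin\cT^u$.
\end{lemma}

\begin{proof}
Pick $v\in W\setminus W^\circ$. No member of $\cT$ that lies inside $W$ contains $v$. So for each $S\subseteq W\setminus\{v\}$ the sets $S$ and $S\cup\{v\}$ have the same signature, and their terms in the formula \eqref{e-inv} for $\hat g(W)$ cancel.
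\end{proof}

Let $\gamma$ be the sum of the terms of $f$ that contain no variable from $X$. These terms can be taken out of the maximum, so
\begin{equation}\label{e-split}
f^Y=\gamma+\mu,\qquad\text{where}\quad
\mu(S)~=~\max_{A\subseteq X}\sum_{\substack{H\in\cG\\ H\cap X\subseteq A}}c_H\,y_{H\cap Y}(S).
\end{equation}
For $U\in\cT^u$ and $W\subseteq Y$ define
\begin{equation}\label{e-delta}
\delta(U,W)~=~\sum_{\substack{S\subseteq W\\ S^\circ=U}}(-1)^{|W\setminus S|}.
\end{equation}
By \eqref{e-inv}, the integers $\delta(U,\cdot)$ are the coefficients of the indicator function of $\{S\mid\by(S)=\by(U)\}$. This is the property that defines $\delta$ in \cite{Boros}. They vanish for $W\notin\cT^u$ by Lemma \ref{l-cancel}, and for $W\not\supseteq U$ because the sum is then empty. Also $|\delta(U,W)|\le 2^{|W|}$.\footnote{This recovers \cite[Theorem 3]{Boros}, including its bound $K^n$: for $W\in\cT^u$ either $W=\emptyset$ or $K\geq 2$, so $2^{|W|}\le K^n$.}

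\begin{theorem}\label{t-main}
The multilinear polynomial of the projection is
\begin{equation}\label{e-main}
f^Y(\bx)~=~\gamma(\bx)+\sum_{W\in\cT^u}\Bigg(\sum_{\substack{U\in\cT^u\\ U\subseteq W}}\mu(U)\,\delta(U,W)\Bigg)\prod_{v\in W}x_v.
\end{equation}
It satisfies $Z(f^Y)\le 2^{|Y|}KZ(f)\le n^{n+1}KZ(f)$, and it can be computed in $O(|\cH|K\max\{n,2^{|X|}|X|,K\})$ time.
\end{theorem}

\begin{proof}
By \eqref{e-split}, $\mu(S)$ depends only on $\by(S)$. So Lemma \ref{l-cancel} gives $\hat\mu(W)=0$ for $W\notin\cT^u$, while for $W\in\cT^u$ we have
\[
\hat\mu(W)~=~\sum_{S\subseteq W}(-1)^{|W\setminus S|}\,\mu(S^\circ).
\]
Grouping these terms by $U=S^\circ$ gives \eqref{e-main}. There are at most $2^{|Y|}$ of them, each of absolute value at most $\sum_{H\in\cG}|c_H|=Z(f)-Z(\gamma)$. Therefore
\[
Z(f^Y)~\le~Z(\gamma)+2^{|Y|}K\big(Z(f)-Z(\gamma)\big)~\le~2^{|Y|}KZ(f).
\]

To list $\cT^u$, start from the list $(\emptyset)$. For each $T\in\cT$ in turn, append $U\cup T$ for every $U$ listed so far, and delete duplicates by radix sort. The list never has more than $2K$ entries, so this takes $O(|\cH|Kn)$ time. The final list is in lexicographic order, in which every set comes after its proper subsets. For each $W$ in this order we compute
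\begin{itemize}
\item the signature $\by(W)$, in $O(|\cH|n)$ time;
\item the value $\mu(W)$, by trying every $A$ in \eqref{e-split}, in $O(|\cH|2^{|X|}|X|)$ time;
\item the coefficient
\begin{equation}\label{e-rec}
\hat\mu(W)~=~\mu(W)-\sum_{\substack{U\in\cT^u\\ U\subsetneq W}}\hat\mu(U),
\end{equation}
given by the first identity of \eqref{e-inv}. Testing the inclusions by \eqref{e-order}, this takes $O(|\cH|K)$ time.
\end{itemize}
One more radix sort merges these terms with those of $\gamma$, in $O((|\cH|+K)n)$ time. Adding up the costs gives the stated bound.
\end{proof}

The proof bounds a single coefficient of $\mu$ by $2^{|Y|}Z(f)$, and here the base $2$ cannot be lowered. Take $n=2k+1$, $X=\{n\}$ and $f=x_n(x_1+\dots+x_{2k}-k)$, so that $Z(f)=3k$ and $\mu(S)=\max\{0,|S|-k\}$. By \eqref{e-inv}, $\hat\mu(Y)$ is the $2k$-th forward difference at $0$ of the sequence $\max\{0,j-k\}$. The second difference of this sequence is $1$ at $j=k-1$ and $0$ elsewhere. Hence $|\hat\mu(Y)|=\binom{2k-2}{k-1}\ge 2^{|Y|-2}/|Y|$.

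\subsection{Algorithmic Consequences}

The only step above whose cost is quadratic in $K$ is \eqref{e-rec}. It can be replaced by a version of Yates's algorithm \cite{Yates}, following the fast M\"obius transform for lattices of Bj\"orklund, Husfeldt, Kaski, Koivisto, Nederlof and Parviainen \cite{BHKKNP}.

\begin{theorem}\label{t-fast}
The polynomial \eqref{e-main} can be computed in $O(|\cH|K\max\{n,2^{|X|}|X|\})$ time.
\end{theorem}

\begin{proof}
Compute $\cT^u$, the signatures and the values of $\mu$ as before. Relabel so that $Y=[m]$. For $W\in\cT^u$ and $0\le i\le m$ let
\[
b_i(W)~=~\sum_{\substack{U\in\cT^u\\ W\cap[i]\subseteq U\subseteq W}}\hat\mu(U).
\]
Then $b_0(W)=\mu(W)$ and $b_m(W)=\hat\mu(W)$. Let $i\geq 1$. If $i\notin W$, then $b_i(W)=b_{i-1}(W)$. If $i\in W$, put $W'=(W\setminus\{i\})^\circ$. The unions counted in $b_{i-1}(W)$ but not in $b_i(W)$ are those with $W\cap[i-1]\subseteq U\subseteq W'$. Therefore
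\[
b_i(W)~=~
\begin{cases}
b_{i-1}(W)-b_{i-1}(W') & \text{if } W'\cap[i-1]=W\cap[i-1],\\
b_{i-1}(W) & \text{otherwise.}
\end{cases}
\]

It suffices to perform each of these $mK$ updates in $O(|\cH|)$ time. Store the signatures in one binary trie and the members of $\cT^u$ in another, and record the ancestors of every leaf of the second trie. This takes $O(K(|\cH|+n))$ time. We obtain $\by(W')$ from $\by(W)$ by setting to zero the coordinates $T$ with $i\in T$, so the first trie locates $W'$ in $O(|\cH|)$ time. The first case of the update applies exactly when $W$ and $W'$ have the same ancestor at depth $i-1$ in the second trie.
\end{proof}

Now let $V=X_1\cup\dots\cup X_r$ be a given partition into nonempty blocks. Put $f_0=f$, and for $1\le k<r$ let $f_k$ be obtained from $f_{k-1}$ by eliminating $X_k$. Formula \eqref{e-inv} shows that the growth of the coefficients does not compound from step to step.

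\begin{corollary}\label{c-repeat}
Every coefficient of every $f_k$ has absolute value at most $2^nZ(f)$. If each block has at most $\tau$ elements and each step has at most $L$ signatures, then a maximizer of $f$ can be found in $O(n(|\cH|+nL)L\max\{n,2^\tau\tau\})$ time, using integers of absolute value at most $2^{O(n)}Z(f)$.
\end{corollary}

\begin{proof}
Every value of $f_k$ is a value of $f$, so the first claim follows from \eqref{e-inv}. In particular $Z(f_k)\le 4^nZ(f)$. The sums formed in step $k$ are at most $4^nZ(f_{k-1})$ in absolute value, by the estimate of $\hat\mu$ in the proof of Theorem \ref{t-main}.

A step adds at most $L$ monomials, so every $f_k$ has at most $|\cH|+nL$ of them. Theorem \ref{t-fast} thus yields all the $f_k$ in the stated time. Finally, for $k=r,\dots,1$, keep the values already chosen for the later blocks and choose the variables of $X_k$ by exhaustive search to maximize $f_{k-1}$. Each search takes $O((|\cH|+nL)(n+2^\tau\tau))$ time, and by the definition of a projection the resulting vector maximizes $f$.
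\end{proof}

\section{Applications}

By Corollary \ref{c-repeat}, BPO is solvable in strongly polynomial time whenever we can efficiently find blocks for which $2^\tau$ and $L$ are polynomially bounded. Section 3 of \cite{Boros} looks for such blocks in several classes of hypergraphs. It uses the elimination theorem only through its statement, so Theorem \ref{t-main} can be substituted throughout. As an illustration we repeat the argument of \cite{Boros} for circular interval hypergraphs.

\begin{corollary}
If every hyperedge is an arc of a given cyclic order of $V$, where $\emptyset$ and $V$ count as arcs, then a maximizer of $f$ can be found in $O(n^6)$ time.
\end{corollary}

\begin{proof}
Eliminate any one vertex $v$. A union of arcs through $v$ is an arc, and deleting $v$ from an arc leaves an arc of the induced cyclic order. So by \eqref{e-main} all monomials of the projection are again arcs, and we can continue in the same way. There are $O(n^2)$ arcs. Hence Corollary \ref{c-repeat} applies with $\tau=1$ and with both $|\cH|$ and $L$ of order $O(n^2)$.
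\end{proof}

\end{document}
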